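\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Small Support Equilibria in Graphical Games\\ with Any Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$-player games with $m$ actions per player and payoffs in $[0,1]$, in which each payoff depends on at most $d$ other players. Babichenko \cite{bab} proved that they have $k$-uniform Nash $\eps$-equilibria with $k=O(d\log(nm)/\eps^2)$. The factor $d$ was later removed. We remove the dependence on $n$, and obtain the following results.

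1. Every such game has a well-supported $\eps$-equilibrium with supports of size $O(d\log^2m/\eps^2)$, and a $k$-uniform one with $k=O(d^2\log^2m/\eps^3)$.

2. For every fixed, sufficiently small $\eps$ and all $n,m,d\ge2$, we determine the worst-case support size up to a constant factor. If $d$ is also fixed, both the optimal support size and the optimal $k$ are $\Theta(\min\{\log(nm),\log^2m\})$.

3. For fixed small $\eps$, unrestricted $n$, $d\ge2$, and $m$ at least a suitable power of $d$, our bound on $k$ is optimal up to a factor $O(\log^2(d\log m))$.
\end{abstract}

\section{Introduction}

How many actions must a player use in an approximate Nash equilibrium? For two players with $m$ actions and a fixed small error, the answer is $\Theta(\log m)$. This is due to Alth\"ofer \cite{alt} for zero-sum games and to Lipton, Markakis and Mehta \cite{lmm} in general. Their equilibria are $k$-uniform, meaning that all probabilities are multiples of $1/k$. The main theorem of Babichenko \cite{bab} treats $n$-player graphical games of degree $d$, in which each payoff depends on at most $d$ other players. It gives a $k$-uniform $\eps$-equilibrium with $k=O(d\log(nm)/\eps^2)$. Babichenko, Barman and Peretz \cite{bbp} improved this, for fixed $\eps$, to $k=O(\log(nm))$ in all games.

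These proofs sample from an exact equilibrium, and the term $\log n$ comes from a union bound over the players. The known ways of avoiding it give up something else. Rounding an exact equilibrium yields $k=O(dm/\eps)$ (see Kearns, Littman and Singh \cite{kls} and Ortiz \cite{ortiz}), which puts no restriction on the supports. Arieli and Babichenko \cite{ab} obtain $k=O(\log m)$, but allow a constant fraction of the players to have large regret. If each player also \emph{influences} few others, the Lov\'asz local lemma can replace the union bound. The theorem of \cite{bab} makes no such assumption. Without it, one player may be watched by so many others that every sparse substitute for his strategy is noticed by somebody.

We use neither sampling nor an exact equilibrium. Instead, we use Morse theory to construct a continuous family of sparse approximate best replies, and then apply Brouwer's theorem. Our contributions are as follows.

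1. Every graphical game of degree $d$ has a well-supported $\eps$-equilibrium with supports of size $O(d\log^2m/\eps^2)$, and a $k$-uniform one with $k=O(d^2\log^2m/\eps^3)$, whatever the number of players (Theorem \ref{thm:main}).

2. For fixed $\eps\le10^{-7}$ and all $n,m,d\ge2$, the worst-case support size is
\[
\Theta\Big(\min\Big\{m,\ \ln(nm),\ d\ln m\cdot\ln\Big(e+\frac{m}{d\ln m}\Big)\Big\}\Big)
\]
(Theorem \ref{thm:supp} and Corollary \ref{cor:tight}). The three terms are the trivial bound, the bound of \cite{bbp}, and the new bound. So for such $\eps$, the order of the earlier support bounds is improved in every range where this is possible.

3. For fixed $\eps\le10^{-7}$, $d\ge2$ and $m\ge d^{C}$, where $C$ is an absolute constant, any bound on $k$ that is independent of $n$ must be $\Omega\big(d^2\log^2m/\log^2(d\log m)\big)$ (Theorem \ref{thm:grid}). Thus $\log n$ cannot simply be deleted from the theorem of \cite{bab}: the remaining factor $d\log m$ essentially has to be squared.

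The square of $\log m$ arises as a product of two logarithms, one for the rows and one for the columns of a payoff matrix. Such products are known elsewhere. Figiel, Lindenstrauss and Milman \cite{flm} bound the dimension of a symmetric polytope by the product of the logarithms of its numbers of vertices and facets, up to a constant, and our lower bounds use their extremal examples. Zhang \cite{zhang} has recently given logarithmic-product bounds for list replicability of sign matrices, a related problem of making stable choices from short lists. Our proofs do not use that work.

Section \ref{sec:pre} fixes notation and constructs the sparse replies. Section \ref{sec:graph} proves the upper bounds, Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:disc} describes what remains open.

\section{Preliminaries}\label{sec:pre}

There are $n$ players. Each has the action set $[m]=\{1,\dots,m\}$, where $m\ge2$, and a payoff function $u_i:[m]^n\to[0,1]$, extended multilinearly to mixed profiles. We write $\Delta(S)$ for the simplex of distributions on $S$, and $\Delta_m=\Delta([m])$. Interiors and boundaries of convex sets are taken in their affine hulls.

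The \emph{regret} of a strategy is the payoff of a best reply minus the payoff of that strategy. A mixed profile is an \emph{$\eps$-equilibrium} if every player's strategy has regret at most $\eps$. It is \emph{well-supported} if every action played with positive probability has regret at most $\eps$. A profile is \emph{$k$-uniform} if all its probabilities are multiples of $1/k$; its supports then have size at most $k$.

As in \cite{bab}, a \emph{graphical game of degree $d$} is a game in which each payoff depends only on the player's own action and on the actions of at most $d$ other players. A player may influence any number of others.

\subsection{Functions with many concave directions}

The following proposition is a version of a classical argument in Morse theory (see Milnor \cite{milnor}).

\begin{proposition}\label{prop:morse}
Let $Q\subset\R^D$ be compact and convex, with $0$ in its interior. Let $F:Q\to\R$ be continuous, and smooth in the interior. Assume that

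(a) $\ip{\nabla F(q)}{q}\to-\infty$ as $q$ approaches $\partial Q$;

(b) at every interior point, the Hessian of $F$ is negative definite on some subspace of codimension at most $\nu$.

\noindent Then for every $\eta>0$ there are a compact set $\Sigma$ in the interior of $Q$, covered by countably many $C^1$ submanifolds of dimension at most $\nu$, and a continuous map $\pi:Q\setminus\Sigma\to\partial Q$ that fixes $\partial Q$ pointwise and satisfies $F\circ\pi\le F+\eta$.
\end{proposition}

\begin{proof}
By Sard's theorem, we can make all critical points of $F$ nondegenerate by adding a linear function of absolute value at most $\eta/2$ on $Q$. This preserves (a) and (b). It suffices to obtain $F\circ\pi\le F$ for the new $F$.

Choose $0<t<t'<1$ such that $\ip{\nabla F(q)}{q}<0$ at all interior points of $Q$ that are not interior to $tQ$. The critical points then lie in the interior of $tQ$, and there are finitely many of them. Let $\chi:\R^D\to[0,1]$ be smooth, equal to $1$ on $tQ$ and to $0$ outside $t'Q$. Consider the flow of the vector field
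\[
v(q)=-\chi(q)\nabla F(q)+(1-\chi(q))\,q .
\]
In the interior of $Q$ we have $\ip{\nabla F}{v}<0$, except at critical points. Let $\Sigma$ be the compact set of points whose forward orbits stay in $t'Q$.

The orbit of a point $q\in Q\setminus\Sigma$ eventually lies outside $t'Q$, where it moves radially outwards. So it meets $\partial Q$ in a single point $\pi(q)$, and $F(\pi(q))\le F(q)$. Near any given point, $\pi$ is the flow for a fixed time followed by radial projection. Hence $\pi$ is continuous.

An orbit in $\Sigma$ converges to a critical point, because its limit set is connected and consists of critical points. Near a critical point $v=-\nabla F$, and by (b) the Hessian has at most $\nu$ positive eigenvalues. By the stable manifold theorem, the orbit enters a local stable manifold of dimension at most $\nu$. The preimages of these manifolds under the flow at integer times cover $\Sigma$.
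\end{proof}

\subsection{From payoff matrices to potentials}\label{sec:pot}

Fix $0<\eps<1$ and a matrix $A\in[0,1]^{m\times M}$, where $M\ge2$. A player who uses $y\in\Delta_m$ against $w\in W:=\Delta_M$ receives $y^TAw$. Put
\[
\sigma_0=\frac{30\ln M}{\eps^2},\qquad \sigma=\sigma_0\ln\Big(e+\frac m{\sigma_0}\Big),\qquad L=\ln\Big(1+\frac m\sigma\Big),
\]
and let $\alpha=2\ln M/\eps$ and $\beta=5L/\eps$. Since $\sigma\ge\sigma_0\ge1$, we have
\begin{equation}\label{eq:ab}
3\alpha\beta=\sigma_0L\le\sigma .
\end{equation}

We use the entropy $H(w)=-\sum_bw_b\ln w_b$ and the truncated entropy
\[
R(y)=\sum_ar(y_a),\qquad r(t)=t\ln\Big(1+\frac1{\sigma t}\Big),\quad r(0)=0 .
\]
Here $r'(0+)=+\infty$ and $r''=-1/\kappa$, where $\kappa(t)=t(1+\sigma t)^2$. By concavity, $0\le R\le L$ on $\Delta_m$. Define
\begin{align*}
\varphi(w)&=\max_{p\in\Delta_m}\big\{p^TAw+R(p)/\beta\big\},\\
F(w,y)&=\varphi(w)-y^TAw+R(y)/\beta+H(w)/\alpha .
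\end{align*}
The function $\varphi$ is a variant of the usual entropic smoothing of a maximum. The maximizer $p(w)$ is unique and has positive coordinates. It is smooth in $w$ by the implicit function theorem, and $\nabla\varphi(w)=A^Tp(w)$.

\begin{proposition}\label{prop:pot}
The potential $F$ has the following properties.

(P1) $F(w,y)$ is at least the regret of $y$ against $w$, and $F(w,p(w))\le0.9\eps$.

(P2) For every $\tau\subset[m]$ with $|\tau|\ge2$, the restriction of $F$ to $Q=W\times\Delta(\tau)$, with the origin placed at the barycenter, satisfies the assumptions of Proposition \ref{prop:morse} with $\nu=3\sigma$.
\end{proposition}

\begin{proof}
We have $R,H\ge0$ and $\varphi(w)\ge\max_a(Aw)_a$. Also,
\[
F(w,p(w))=2R(p(w))/\beta+H(w)/\alpha\le0.4\eps+0.5\eps .
\]
This proves (P1).

For assumption (a), note that the first two terms of $F$ have bounded gradients. With $u=1/|\tau|$, the radial derivative of $R$ is
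\[
\sum_{a\in\tau}r'(y_a)(y_a-u)=\sum_{a\in\tau}\big(r'(y_a)-r'(u)\big)(y_a-u).
\]
Every summand on the right is nonpositive and tends to $-\infty$ as $y_a\to0$. The same argument applies to $H$, and (a) follows.

For (b), fix an interior point $(w,y)$ of $Q$ and a tangent direction $(\xi,\zeta)$. Write $p=p(w)$ and $g=A\xi$. Since $\sum_b\xi_b=0$, we have $g_a=\sum_b(A_{ab}-\frac12)\xi_b$. The first-order condition for $p$ says that $(Aw)_a+r'(p_a)/\beta$ does not depend on $a$. Differentiating in the direction $\xi$ gives $\dot p_a=\beta\kappa(p_a)(g_a-\bar g)$, where $\bar g$ is the mean of $g$ with weights $\kappa(p_a)$. So the second derivative of $\varphi$ is
\[
\sum_ag_a\dot p_a=\beta\sum_a\kappa(p_a)(g_a-\bar g)^2\le\beta\sum_a\kappa(p_a)g_a^2 .
\]

Require that $g_a=0$ whenever $p_a>1/\sigma$, and that $\zeta_a=0$ whenever $y_a>1/\sigma$. These are at most $2\sigma$ linear conditions. Since $\kappa(t)\le4t$ for $t\le1/\sigma$, under these conditions the second derivative of $F$ is at most
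\[
4\beta\sum_ap_ag_a^2-2\sum_{a\in\tau}\zeta_ag_a-\frac1{4\beta}\sum_{a\in\tau}\frac{\zeta_a^2}{y_a}-\frac1\alpha\sum_b\frac{\xi_b^2}{w_b}.
\]
Using $-2\zeta_ag_a\le\zeta_a^2/(8\beta y_a)+8\beta y_ag_a^2$, we bound this by
\begin{equation}\label{eq:hess}
\Gamma(\xi)-\frac1\alpha\sum_b\frac{\xi_b^2}{w_b}-\frac1{8\beta}\sum_{a\in\tau}\frac{\zeta_a^2}{y_a},
\end{equation}
where
\[
\Gamma(\xi)=\beta\sum_a(4p_a+8y_a)\Big(\sum_b(A_{ab}-\tfrac12)\xi_b\Big)^2 .
\]
The form $\Gamma$ is positive semidefinite on $\R^M$. With respect to the inner product $\sum_b\xi_b\xi_b'/w_b$, its trace is
\[
\beta\sum_{a,b}(4p_a+8y_a)\,w_b\,(A_{ab}-\tfrac12)^2\le3\beta .
\]
By \eqref{eq:ab}, at most $\sigma$ of its eigenvalues are $1/\alpha$ or larger. Require also that $\xi$ be orthogonal to the corresponding eigenvectors. We have now imposed at most $3\sigma$ conditions, and under them \eqref{eq:hess} is negative unless $(\xi,\zeta)=0$.
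\end{proof}

\subsection{Sparse approximate best replies}

We do not ask for a reply that is a continuous function of $w$. For a fixed point argument it is enough to let both $w$ and the reply depend on a parameter.

\begin{proposition}\label{prop:reply}
In the setting of Section \ref{sec:pot}, there are continuous maps $\omega:W\to W$ and $y:W\to\Delta_m$ such that

(i) $\omega(\theta)=\theta$ for $\theta\in\partial W$;

(ii) every action in $\supp y(\theta)$ has regret at most $\eps$ against $\omega(\theta)$;

(iii) $|\supp y(\theta)|\le4\sigma$ whenever $\omega(\theta)$ is in the interior of $W$.
\end{proposition}

\begin{proof}
Consider the closed sets
\[
Z_j=\{(w,y)\in W\times\Delta_m:\ w\in\partial W\ \text{ or }\ |\supp y|\le j\}.
\]
Call a continuous map $\psi:W\to W\times\Delta_m$ \emph{good} if $\max F\circ\psi<\eps$ and the first component of $\psi$ is the identity on $\partial W$. By (P1), the map $\theta\mapsto(\theta,p(\theta))$ is a good map into $Z_m$. We show that if $j>3\sigma+1$, then a good map $\psi$ into $Z_j$ can be changed to a good map into $Z_{j-1}$.

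Fix $\tau$ with $|\tau|=j$, and let $Q=W\times\Delta(\tau)$. The interior of $Q$ is open in $Z_j$, and $\partial Q\subset Z_{j-1}$. Let $O$ be the preimage under $\psi$ of the interior of $Q$. Then $O$ is open and disjoint from $\partial W$, and $\psi$ maps $\overline O\setminus O$ into $\partial Q$. Take $\eta>0$ with $\max F\circ\psi+2\eta<\eps$, and let $\Sigma$ and $\pi$ be given by Proposition \ref{prop:morse} and (P2).

We first move $\psi$ off $\Sigma$. Fix a continuous $\chi:Q\to[0,1]$ that equals $1$ near $\Sigma$ and $0$ near $\partial Q$. Approximate $\psi$ uniformly on $\overline O$ by a polynomial map $\tilde\psi$ into the affine hull of $Q$. The difference set $\Sigma-\tilde\psi(O)$ is covered by countably many $C^1$ images of manifolds of dimension at most
\[
3\sigma+(M-1)<(j-1)+(M-1)=\dim Q .
\]
It therefore has measure zero, and after an arbitrarily small translation $\tilde\psi(O)$ misses $\Sigma$. On $\overline O$ put
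\[
\psi'=\psi+(\chi\circ\psi)\,(\tilde\psi-\psi).
\]
Where $\chi\circ\psi=1$ we have $\psi'=\tilde\psi\notin\Sigma$. Where $\chi\circ\psi<1$, the map $\psi$ is bounded away from $\Sigma$. Where $\chi\circ\psi>0$, it is bounded away from $\partial Q$. So if the approximation is close enough, $\psi'$ takes values in $Q\setminus\Sigma$ and $F\circ\psi'\le F\circ\psi+\eta$.

Now replace $\psi$ by $\pi\circ\psi'$ on $\overline O$. The two maps agree on $\overline O\setminus O$, so the new map is continuous. It is good, and it sends $O$ into $Z_{j-1}$. Treating all sets $\tau$ of size $j$ in turn completes the step.

We end with a good map $(\omega,y^0)$ into some $Z_j$ with $j\le3\sigma+1\le4\sigma$. It satisfies (i) and (iii). Let $\ell_a(\theta)$ be the regret of action $a$ against $\omega(\theta)$. By (P1), $\sum_ay^0_a(\eps-\ell_a)>0$. Hence we may define $y_a$ to be proportional to $y_a^0\max\{\eps-\ell_a,0\}$. This map is continuous and satisfies (ii), and $\supp y\subset\supp y^0$.
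\end{proof}

\section{Graphical Games}\label{sec:graph}

Put
\[
s(m,d,\eps)=\frac{120\,d\ln m}{\eps^2}\,\ln\Big(e+\frac{\eps^2m}{d\ln m}\Big)=O\Big(\frac{d\log^2m}{\eps^2}\Big).
\]

\begin{theorem}\label{thm:main}
Let $d\ge1$, $m\ge2$ and $0<\eps<1$. Every graphical game of degree $d$ with $m$ actions per player has

(1) a well-supported $\eps$-equilibrium in which every support has size at most $s(m,d,\eps)$;

(2) a $k$-uniform well-supported $\eps$-equilibrium for every integer $k\ge8d\,s(m,d,\eps)/\eps$.
\end{theorem}

The case emphasized in \cite{bab} is that of constant degree and many players. In that case the theorem reads as follows.

\begin{corollary}\label{cor:const}
For fixed $d$ and $\eps$ there is $k=O(\log^2m)$ such that every graphical game of degree $d$ with $m$ actions, and any number of players, has a $k$-uniform well-supported $\eps$-equilibrium.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
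For each $i$ choose a set $N(i)$ of exactly $d$ other players that contains all those on whom $u_i$ depends, adding dummy players if necessary. Then $u_i$ is an $m\times M$ matrix with $M=m^d$, whose columns are the action profiles of $N(i)$. Let $\omega_i$ and $y_i$ be the maps of Proposition \ref{prop:reply} for this matrix. Note that $4\sigma\le s(m,d,\eps)$.

Fix $0<\gamma<1$, and let $\bar w$ be the barycenter of $W$. For $\theta=(\theta_1,\dots,\theta_n)\in W^n$ put
\[
t_i(\theta)=(1-\gamma)\bigotimes_{j\in N(i)}y_j(\theta_j)+\gamma\bar w .
\]
This is an interior point of $W$. Let $\Pi$ be the Euclidean projection onto $W$. By Brouwer's theorem there is $\theta\in W^n$ with
\[
\theta_i=\Pi\big(\theta_i+t_i(\theta)-\omega_i(\theta_i)\big)\qquad\text{for all }i .
\]
If $\theta_i$ were in $\partial W$, then by (i) the right side would be the interior point $t_i(\theta)$, which is impossible. So $\theta_i$ is interior. The argument of $\Pi$ lies in the affine hull of $W$ and projects to an interior point, so it equals that point. Therefore $\omega_i(\theta_i)=t_i(\theta)$.

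Let $x_i=y_i(\theta_i)$. By (iii), $|\supp x_i|\le4\sigma$. The payoff of any action against $t_i(\theta)$ is within $\gamma$ of its payoff against $x_{-i}$. So by (ii), $x$ is a well-supported $(\eps+2\gamma)$-equilibrium. Let $\gamma\to0$ along a sequence for which $x$ converges. The supports of the limit are eventually contained in the supports along the sequence. This proves (1).

For (2), write $s=s(m,d,\eps)$. By (1) there is a well-supported $\eps/2$-equilibrium with supports of size at most $s(m,d,\eps/2)\le4s$. Round each probability up or down to a multiple of $1/k$, keeping zeros and keeping each sum equal to $1$. Each strategy moves by at most $2s/k$ in total variation. Hence the payoff of every action changes by at most $2ds/k\le\eps/4$, and its regret changes by at most $\eps/2$.
\end{proof}

\section{Games that Require Large Supports}\label{sec:lower}

Let $\eps_0=10^{-7}$, and put
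\[
S(n,m,d)=\min\Big\{m,\ \ln(nm),\ d\ln m\cdot\ln\Big(e+\frac m{d\ln m}\Big)\Big\}.
\]

\begin{theorem}\label{thm:supp}
There is an absolute constant $c>0$ with the following property. For all $n,m,d\ge2$ there is an $n$-player graphical game of degree $d$ with $m$ actions in which every $\eps_0$-equilibrium has a support of size at least $c\,S(n,m,d)$.
\end{theorem}

\begin{theorem}\label{thm:grid}
There are absolute constants $c,C>0$ with the following property. For all $d\ge2$ and $m\ge d^C$ there is a graphical game of degree $d$ with $m$ actions, and some finite number of players, that has no $k$-uniform $\eps_0$-equilibrium for any
\[
k\le c\,\frac{d^2\ln^2m}{\ln^2(d\ln m)} .
\]
\end{theorem}

Babichenko, Barman and Peretz \cite{bbp} proved that for every $\eps>0$ there is $C_\eps$ such that all $n$-player $m$-action games have $k$-uniform $\eps$-equilibria with $k=\lceil C_\eps\ln(nm)\rceil$. Together with Theorems \ref{thm:main} and \ref{thm:supp}, this gives the following.

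\begin{corollary}\label{cor:tight}
Fix $0<\eps\le\eps_0$ and let $n,m,d\ge2$. The least $s$ such that every $n$-player $m$-action graphical game of degree $d$ has an $\eps$-equilibrium with supports of size at most $s$ is $\Theta(S(n,m,d))$. If $d$ is fixed too, then both this $s$ and the least $k$ that guarantees a $k$-uniform $\eps$-equilibrium are $\Theta(\min\{\log(nm),\log^2m\})$.
\end{corollary}

Both games consist of \emph{core players} and a large network. The network observes the core players and offers them payoffs under which any simple profile has large regret.

Throughout this section $\delta=10^{-3}$, payoffs lie in $[-2,2]$, and ``equilibrium'' means $\delta^2$-equilibrium. Rescaling payoffs to $[0,1]$ turns $\delta^2$ into $\delta^2/4\ge\eps_0$. Our games have at most $m$ actions per player. Duplicating actions and adding dummy players gives the exact numbers without affecting the conclusions.

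\subsection{Computing with players}

We use gates of the kind introduced in \cite{pure}, unary numbers as in \cite{rub}, and the idea from \cite{dgp} of running many copies of a circuit.

A \emph{test} is a $[0,1]$-valued function of the actions of at most $d$ players. A player with actions $\{0,1\}$ is \emph{true} if he plays $1$ with probability at least $1-\delta$, \emph{false} if he does so with probability at most $\delta$, and \emph{undecided} otherwise.

A continuous map $g:[0,1]^N\to\R^q$ is \emph{$T$-efficient} if $N,q\le T^{O(1)}$ and, for every $0<\eta<1$, some Boolean circuit with $(T/\eta)^{O(1)}$ gates computes $g(\rho)$ up to $\eta$ from any approximation of $\rho$ with $O(\log(T/\eta))$ bits of accuracy. The implied constants are absolute.

\begin{proposition}\label{prop:comp}
Let $d\ge2$, let $f_1,\dots,f_N$ be tests, and let $g:[0,1]^N\to\R^q$ be continuous. One can add finitely many two-action players, each depending on at most $d$ players and including $q$ \emph{outputs}, so that the following holds whatever the payoffs of the other players are. In every equilibrium there is a vector of \emph{readings} $\rho\in[0,1]^N$ with $|\rho_j-\mathbb Ef_j|\le2\delta$ for all $j$, such that output $o$ is true if $g_o(\rho)\ge2\delta$ and false if $g_o(\rho)\le-2\delta$. If $g$ is $T$-efficient, then $T^{O(1)}$ new players suffice.
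\end{proposition}

\begin{proof}
A \emph{gate} with test $f$ and threshold $t$ is a player who receives $f$ for action $1$ and $t$ for action $0$. In equilibrium he is true if $\mathbb Ef\ge t+\delta$ and false if $\mathbb Ef\le t-\delta$.

Gates with threshold $1/2$ and tests $1-a$, $\min(a,a')$ and $\max(a,a')$ compute NOT, AND and OR on decided inputs. Moreover, one false input makes AND false, and one true input makes OR true. Hence a monotone circuit is correct whenever its decided inputs determine its value.

The two gates with test $a$ and thresholds $1/3$ and $2/3$ both copy a decided input, and at least one of them is decided in any case. So a binary tree of such pairs \emph{splits} a player into any number of copies. At most one copy is undecided, and all copies agree with the original if he is decided.

For each $j$ introduce $1/\delta$ gates with test $f_j$ and thresholds $\delta,2\delta,\dots,1$, and split each of them into $J$ copies. Let $\rho_j$ be $\delta/J$ times the number of true copies that belong to $f_j$. At least $\mathbb Ef_j/\delta-2$ of these gates are true, and at most $\mathbb Ef_j/\delta+1$ are not false. So $|\rho_j-\mathbb Ef_j|\le2\delta$.

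Split every copy again into $P=2N/\delta+1$ subcopies, numbered $1,\dots,P$. At most $N/\delta$ subcopies are undecided in total. So for a majority of the indices $p$, all subcopies numbered $p$ are decided. For such $p$, counting the true subcopies numbered $p$ gives a point of $(\delta/J)\mathbb Z^N$ that is within $1/J$ of $\rho$ in each coordinate.

If $J$ is large enough, then by uniform continuity some Boolean circuit, given any such point, returns the sign of $g_o(\rho)$ whenever $|g_o(\rho)|\ge2\delta$. Run this circuit once for each $p$, and let output $o$ be the majority of the $P$ answers, computed by a monotone circuit with $O(P^2)$ gates. If $g$ is $T$-efficient, then $J$ and the circuit size can be taken to be $T^{O(1)}$.
\end{proof}

\subsection{Controlling the payoffs of a player}

A \emph{Hanner space} is a normed space $X=(\R^D,\|\cdot\|)$ built from copies of $\R$ by the operations $\oplus_1$ (sum of the two norms) and $\oplus_\infty$ (maximum of the two norms). Its dual $X^*$ is obtained by interchanging the operations. Both norms lie between $\|\cdot\|_\infty$ and $\|\cdot\|_1$, and are unchanged when signs of coordinates are changed.

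Let $B_X$ be the unit ball and $V(X)$ its vertex set, so that $\|\theta\|=\max_{a\in V(X^*)}\ip a\theta$. Under $\oplus_1$ the vertex set is the disjoint union of the two vertex sets, and under $\oplus_\infty$ it is their product. In particular, $|V(X)|\le2^D$.

The following examples come from \cite{flm}. Let $Y_{r,1}=\ell_1^r$, and for $h$ a power of two let
\[
Y_{r,2h}=(Y_{r,h}\oplus_\infty Y_{r,h})\oplus_1(Y_{r,h}\oplus_\infty Y_{r,h}).
\]
Thus $Y_{r,h}$ consists of $h^2$ \emph{blocks}, each a copy of $\ell_1^r$. Let $v_h$ be the larger of $|V(Y_{r,h})|$ and $|V(Y_{r,h}^*)|$. Then $4v_1\le8^r$ and $4v_{2h}\le(4v_h)^2$, so
\begin{equation}\label{eq:count}
|V(Y_{r,h})|,\ |V(Y_{r,h}^*)|\le8^{rh}.
\end{equation}

Call a Hanner space $X=X_1\oplus_\infty\dots\oplus_\infty X_{d'}$ \emph{admissible} if $d'\le d$, $|V(X^*)|\le m$, and $|V(X_j)|\le m$ for every $j$. Core players have the action set $\cA=V(X^*)$. For $y\in\R^\cA$ we write $\lambda(y)=\sum_ay_a\,a$.

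\begin{proposition}\label{prop:control}
Let $d\ge2$ and let $X$ be admissible, of dimension $D$. Suppose we are given finitely many core players, tests $f_1,\dots,f_N$ of their actions, and for each core player $i$ a continuous \emph{target} $\theta_i:[0,1]^N\to B_X$. Then they can be included in a graphical game of degree $d$ with at most $m$ actions per player that has the following property. In every equilibrium, with core strategies $y_i$, there is $\rho\in[0,1]^N$ with $|\rho_j-\mathbb Ef_j|\le2\delta$ for all $j$ and
\begin{equation}\label{eq:control}
\|\theta_i(\rho)\|-\ip{\lambda(y_i)}{\theta_i(\rho)}\le41\delta\qquad\text{for all }i .
\end{equation}
Suppose in addition that there is one core player, that his target is $T$-efficient for $T=m2^D$, and that each $X_j$ is built in $O(\log\log m)$ levels. Then the game has $T^{O(1)}$ players.
\end{proposition}

\begin{proof}
A \emph{messenger} for a Hanner space $Y$ is a player with action set $V(Y)$. He has a target $\theta\in B_Y$, which is a continuous function of the readings. Denote his action by $v$ and its mean by $\bar v$. For every $a\in V(Y^*)$ we add the test $(1+\ip av)/2$. Its rescaled reading $\tilde\rho_a$ satisfies $|\tilde\rho_a-\ip a{\bar v}|\le4\delta$.

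We define messengers recursively so that in equilibrium
\begin{equation}\label{eq:mess}
\|\bar v-\theta\|_Y\le20\delta .
\end{equation}
Proposition \ref{prop:comp} is applied once, to all tests and outputs together, so all targets are evaluated at the same vector of readings.

If $Y=\R$, we use an output for the function $\theta-\tilde\rho_1$. The messenger receives $v(2b-1)$, where $b$ is the action of this output. If $\theta-\bar v>6\delta$, the output is true, and switching to $v=1$ gains at least $6\delta(1-2\delta)>\delta^2$. The case $\bar v-\theta>6\delta$ is symmetric. So \eqref{eq:mess} holds.

Now let $Y$ be either kind of sum of $Y_1$ and $Y_2$. Give each $a\in V(Y^*)$ the score $\ip a\theta-\tilde\rho_a$, and let $\mu=(\mu_1,\mu_2)\in B_{Y^*}$ be the average of these vertices with weights proportional to $\exp(D\cdot\text{score}/\delta)$. Since $\ln|V(Y^*)|\le D$, the weighted average score is within $\delta$ of the largest score. With $z=\theta-\bar v$, this gives
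\[
\ip\mu z\ge\|z\|_Y-9\delta .
\]
Introduce messengers for $Y_1^*$ and $Y_2^*$ with targets $\mu_1$ and $\mu_2$. If they play $a_1$ and $a_2$, the messenger for $Y$ receives $\ip v{(a_1,a_2)}$. By induction, the mean of $(a_1,a_2)$ is within $40\delta$ of $\mu$ in the norm of $Y^*$. So deviating to a mixed strategy with mean $\theta$ gains at least $(1-40\delta)\|z\|_Y-9\delta$. This gain is at most $\delta^2$, which implies \eqref{eq:mess}. In particular, errors do not accumulate along the recursion.

Give core player $i$ one messenger for each $X_j$, whose target is the $j$-th component of $\theta_i$. If they play $v_1,\dots,v_{d'}$, his payoff for action $a$ is $\ip a{(v_1,\dots,v_{d'})}$. The mean $\bar v$ of this vector satisfies $\|\bar v-\theta_i\|\le20\delta$, and his regret is $\|\bar v\|-\ip{\lambda(y_i)}{\bar v}\le\delta^2$. This gives \eqref{eq:control}. Summands have no more vertices than their sums, so by admissibility nobody has more than $m$ actions.

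For the last claim, there are fewer than $2D$ messengers, each with at most $m$ tests. Each level of targets is obtained from the previous level and the readings by a map that is computable in polynomial time and has Lipschitz constant $(2D)^{O(1)}$ in the maximum norm. The composition has Lipschitz constant $(2D)^{O(\log\log m)}\le T^{O(1)}$. So the map given to Proposition \ref{prop:comp} is $T$-efficient.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:supp}]
We may assume $m\ge8$. We first prove the following claim.

\medskip
\emph{If $X$ is admissible, has dimension $D$, and each $X_j$ is built in $O(\log\log m)$ levels, then there is a game of degree $d$ with at most $m$ actions and at most $(m2^D)^{C_0}$ players in which every equilibrium has a support larger than $\delta D$. Here $C_0$ is an absolute constant.}
\medskip

The claim is trivial if $D<1/\delta$, so assume $D\ge1/\delta$. We use one core player. By universal hashing \cite{cw}, there is a family of at most $4m^2$ maps $\pi:\cA\to[D]$ such that any two distinct actions collide under at most a $1/D$ fraction of the maps. The tests are the indicators of all sets $U=\pi^{-1}(I)$, with $\pi$ in the family and $I\subset[D]$.

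Given readings $\rho$, let $z\in\Delta(\cA)$ be the unique minimizer of
\[
\max_U|z(U)-\rho_U|+\delta\|z\|_2^2 ,
\]
and put $z'_a=\max\{z_a-2/D,0\}$. The vector $z'$ has at most $j=\lfloor D/2\rfloor$ nonzero coordinates. So $\lambda(z')$ always lies in one of at most $m^{D/2}$ fixed subspaces of dimension $j$.

We choose a point away from these subspaces. Consider the Euclidean ball of radius $\varrho=\delta/D$ about $0$. Its points within distance $\varrho/(4m)$ of a given subspace lie in the product of a $j$-dimensional ball of radius $\varrho$ and a $(D-j)$-dimensional ball of radius $\varrho/(4m)$. A product of two balls of radius $\varrho$ lies in a ball of radius $\sqrt2\varrho$. So these points occupy at most a fraction $2^{D/2}(4m)^{-D/2}$ of the volume. Summing over the subspaces gives less than $1$. Hence some point $\lambda_0$ of the ball is at distance at least $\varrho/(4m)$ from all of them. Note that $\|\lambda_0\|_{X^*}\le\delta$. Define the target by
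\[
\theta(\rho)=\frac{\lambda_0-\lambda(z')}{\|\lambda_0-\lambda(z')\|_X}.
\]

This target is $m2^D$-efficient. Indeed, $z$ solves a convex quadratic program of size polynomial in $m2^D$. By strong convexity, changing $\rho$ by $\eta$ in the maximum norm changes $z$ by at most $\sqrt{2\eta/\delta}$ in the Euclidean norm. The denominator is at least $\delta/(4mD^2)$, and an approximation of $\lambda_0$ can be built into the circuit. So Proposition \ref{prop:control} gives a game of the claimed size.

Suppose that in some equilibrium the core strategy $y$ has support at most $\delta D$. Comparing the objective at $z$ and at $y$ gives $|z(U)-\rho_U|\le3\delta$, and so $|z(U)-y(U)|\le5\delta$ for every test. Let $G=\{a:y_a>z_a\}$, so that $|G|\le\delta D$. For a random $\pi$ and $U=\pi^{-1}(\pi(G))$, the expectation of $z(U\setminus G)$ is at most $\delta$. For a suitable $\pi$, therefore,
\[
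\tfrac12\|y-z\|_1=y(G)-z(G)\le y(U)-z(U)+z(U\setminus G)\le6\delta .
\]
The map $z\mapsto z'$ does not increase $\ell_1$ distances, and it moves $y$ by at most $2\delta$. Thus $\|y-z'\|_1\le14\delta$. Since $\|\theta\|=1$ and $\ip{\lambda_0-\lambda(z')}\theta\ge0$, we obtain
\[
\ip{\lambda(y)}\theta\le\ip{\lambda(z')}\theta+14\delta\le\ip{\lambda_0}\theta+14\delta\le15\delta .
\]
This contradicts \eqref{eq:control} and proves the claim.

Next we choose $X$. By \eqref{eq:count}, the $\oplus_\infty$-sum of $b$ copies of $Y_{1,h}$ can be grouped into an admissible space whenever
\[
b\le d\,\lfloor(\log_8m)/h\rfloor\qquad\text{and}\qquad b\,8^h\le m .
\]
With balanced sums, each group is built in $O(\log\log m)$ levels. The dimension is $D_0=bh^2$. Put $u=d\log_8m$. If $m<8u$, take $h=1$ and
\[
b=\min\{d\lfloor\log_8m\rfloor,\lfloor m/8\rfloor\}\ge m/16 .
\]
Otherwise, let $h$ be the largest power of two with $8^h\le m/u$, and take $b=d\lfloor(\log_8m)/h\rfloor\le u$. Then $D_0\ge uh/2\ge\frac u4\log_8(m/u)$. In both cases $D_0=\Omega(S(n,m,d))$. Deleting a coordinate increases neither the vertex counts nor the number of levels, so the claim applies to every $D\le D_0$.

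If $n\ge m^{2C_0}$, take $D=\min\{D_0,\lfloor(\log_2n)/(2C_0)\rfloor\}$. The game has at most $n$ players, and $D=\Omega(S(n,m,d))$.

If $n<m^{2C_0}$, then $S(n,m,d)=O(\log m)$, and a standard two-player game suffices \cite{alt,fns}. Let $t=\lfloor\log_4m\rfloor$. A hider picks an element of $[2t]$, and a seeker picks a subset of size $t$. The seeker gets $1$ if the subset contains the element; otherwise the hider gets $1$. The loser gets $0$. If the hider's support in an equilibrium has size at most $t$, then the seeker gets at least $1-\delta^2$, so the hider gets at most $\delta^2$. This is impossible, because the uniform strategy would give him $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
Let $r=\lceil8\ln(3d^2\ln^2m)\rceil$. If $C$ is large enough, then $m\ge d^C$ implies $d\le\sqrt m$ and $\ln m\ge5r$. Let $h$ be the largest power of two with $h\le(\ln m)/(5r)$. Then $8^{rh}\le\sqrt m$, so the $\oplus_\infty$-sum $X$ of $d$ copies of $Y_{r,h}$ is admissible. It has $E=dh^2$ blocks. Put $K=dE-1$. Then
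\[
K=\Omega\big(d^2\ln^2m/\ln^2(d\ln m)\big)\qquad\text{and}\qquad3Ke^{-r/8}<1 .
\]

For $a\in\cA$ and $\ell\in[E]$, the $\ell$-th block $a^\ell$ of $a$ is either zero or in $\{\pm1\}^r$. By Hoeffding's inequality and a union bound, for every $G\subset\cA$ with $|G|\le3K$ there is $c_\ell(G)\in\{\pm1\}^r$ with
\begin{equation}\label{eq:signs}
\ip{a^\ell}{c_\ell(G)}\le r/2\qquad\text{for all }a\in G .
\end{equation}

We use $d$ core players. The tests are the indicators of all sets $U\subset\cA^d$. Let $\mathcal Z$ be the finite set of core profiles that are $k$-uniform for some $k\le K$, viewed as product measures. For readings $\rho$ and $z\in\mathcal Z$, let $\mathrm{err}(z)=\max_U|z(U)-\rho_U|$. Draw $z\in\mathcal Z$ with probability proportional to
\[
\max\Big\{0,\ \delta+\min_{z'\in\mathcal Z}\mathrm{err}(z')-\mathrm{err}(z)\Big\},
\]
and let $x_{ia}$ be the probability that $z_i(a)>0$. Each $x_{ia}$ is continuous in $\rho$, and $\sum_ax_{ia}\le K$.

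Divide $[1/3,2/3]$ into $E$ equal intervals, with midpoints $t_1,\dots,t_E$. For core player $i$, define $\mu_i\in X$ by its blocks:
\[
\mu_i^\ell=\Big(\min_a|x_{ia}-t_\ell|\Big)\,c_\ell\big(\{a:x_{ia}>t_\ell\}\big).
\]
The set in this formula has at most $3K$ elements. It is locally constant wherever the scalar factor is positive, so $\mu_i$ is continuous in $\rho$. Apply Proposition \ref{prop:control} with the targets
\[
\theta_i=\frac{\mu_i}{\max\{\|\mu_i\|,\,1/(6E)\}} .
\]

Suppose that in some equilibrium the core profile $y$ belongs to $\mathcal Z$. Then $\mathrm{err}(y)\le2\delta$, so every $z$ that can be drawn is within $5\delta$ of $y$ in total variation. Suppose there are $u$ pairs $(i,a)$ with $z_i(a)>0=y_i(a)$. Each of them has $z_i(a)\ge1/K$, so
\[
1-5\delta\le z(\supp y)\le e^{-u/K},
\]
which gives $u\le K/6$. The same holds with $y$ and $z$ interchanged. Averaging over $z$,
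\[
\sum_{i,a}\big|x_{ia}-\mathbf 1[y_i(a)>0]\big|\le K/3 .
\]
Hence at most $K<dE$ of the numbers $x_{ia}$ lie in $[1/3,2/3]$, and some core player $i$ has fewer than $E$ of them. For this player, one of the $E$ intervals has no $x_{ia}$ in its interior. So $\|\mu_i\|\ge1/(6E)$ and $\|\theta_i\|=1$.

Consider an action $a$ with $x_{ia}>2/3$. It belongs to all the sets in the definition of $\mu_i$. Let $a'$ be obtained from $a$ by replacing each nonzero block with the sign vector used in the corresponding block of $\mu_i$. Then $a'\in B_{X^*}$, and \eqref{eq:signs} gives
\[
\ip a{\theta_i}\le\tfrac12\ip{a'}{\theta_i}\le\tfrac12 .
\]
The remaining actions have total probability at most $15\delta$ under $y_i$, because
\[
\sum_ay_i(a)(1-x_{ia})=\mathbb E_z\,y_i(\{a:z_i(a)=0\})\le5\delta .
\]
Therefore $\ip{\lambda(y_i)}{\theta_i}\le\frac12+15\delta$, which contradicts \eqref{eq:control}.
\end{proof}

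\section{Discussion}\label{sec:disc}

A sampling argument must preserve the payoffs of everyone who watches a given player. Our argument lets the watchers adapt, so a player's support is controlled by the size of his own payoff matrix. The lower bounds show that the resulting factor $\log^2m$ is needed already in degree two, when the number of players is unrestricted. They use players who influence many others, and they do not apply to graphs whose degrees are bounded in both directions.

Theorem \ref{thm:main} is an existence result and gives no efficient algorithm. Our lower bounds concern a fixed small $\eps$, and we do not claim that the dependence on $\eps$ in Theorem \ref{thm:main} is optimal. For fixed small $\eps$ and $d\ge2$, the support size is determined for all $n$ and $m$, and so is the optimal $k$ when $d$ is constant. For growing $d$ a gap remains.

\medskip
\noindent\textbf{Open problem:} Can the factor $\ln^2(d\ln m)$ be removed from Theorem \ref{thm:grid}? More generally, what is the optimal $k$ as a function of $n$, $m$, $d$ and $\eps$?

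\end{document}
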